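# Generating Every Facet of the Stable Set Polytope by Sequential Lifting with Auxiliary Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the facet-generating procedure of Xavier and Campêlo from faces defined by strong hypertrees of cliques to all faces that are affinely isomorphic to stable set polytopes, and we characterize these faces. If auxiliary vertices are allowed, the extended procedure is complete. Every facet of every stable set polytope is obtained from the inequality $y\le 1$ by one run on a suitable supergraph, using only nonnegativity, clique and odd hole inequalities, and the auxiliary vertices receive coefficient zero. Holes of length at most $2q+1$ suffice exactly when the tight stable sets, together with some other stable set, generate a lattice whose index has no prime factor above $q$. In that case the supergraph has size polynomial in $q$ and in the size of the graph. The same criterion shows that the original procedure misses some facets, even with auxiliary vertices.

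*Keywords:* stable set polytope, facets, sequential lifting, lattices

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. We identify sets of vertices with their incidence vectors and write $x_R=\sum_{v\in R}x_v$. The *stable set polytope* $\mathrm{STAB}(G)$ is the convex hull of the stable sets of $G$.

Many known facets of $\mathrm{STAB}(G)$ come from facets for smaller graphs. Padberg [9] and Nemhauser and Trotter [8] lifted facets from induced subgraphs. Later procedures subdivide an edge [10], subdivide a star [3], or replace a vertex with a star [4]. Xavier and Campêlo [11, Theorem 3.4] unified these three. They replace a $(k-1)$-clique with a $k$-partite graph that is spanned by a strong hypertree of cliques and has a vertex class with no outside neighbors. Corrêa, Delle Donne, Koch and Marenco [6] also allow cliques of projected graphs, but their facet theorem keeps the hypertree, the $k$-partition and a condition on the last class.

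In this paper we remove these structural requirements and determine what the resulting procedure can generate.

- The procedure applies to every face of positive dimension that is affinely isomorphic to a stable set polytope (Theorem 3.3). It contains the theorem of [11].
- With auxiliary vertices, it generates every facet from the one-vertex graph, using only nonnegativity, clique and odd hole inequalities. A lattice index determines exactly how long the holes must be (Theorem 4.4 and Corollary 4.5).
- The procedure of [11] is not complete in this sense. Even when it is iterated and combined with vertex lifting and auxiliary vertices, it misses a facet of a graph with ten vertices (Corollary 4.6 and Example 4.7).

The closest completeness theorem we know is that of Balas and Zemel [2], who obtain all facets of positive 0–1 polytopes by lifting and complementing. Their lifting need not be sequential. Ours computes one coefficient at a time and keeps a facet of the current face at every step.

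The main idea is to write the linear algebra that proves an inequality facet-defining as a sequence of additions and exact divisions, and then to simulate this sequence in a graph. Cliques perform the additions and odd holes perform the divisions. The auxiliary graph depends on the facet, and each lifting step is an optimization over stable sets, so we do not claim an efficient separation algorithm.

## 2 Preliminaries

We use two known results.

**Theorem 2.1** ([11, Theorem 2.1]) *Let $P$ be a polytope and let $s,f$ be affine functions. Suppose that $s\ge0$ defines a facet $P'$ of $P$ and that $f\le\pi^*$ defines a facet of $P'$. Then $f-\alpha s\le\pi^*$ defines a facet of $P$, where $\alpha$ is the maximum of $(f(x)-\pi^*)/s(x)$ over the vertices $x$ of $P$ with $s(x)>0$.*

**Theorem 2.2** (Chvátal [5]) *Distinct stable sets $S,S'$ are adjacent vertices of $\mathrm{STAB}(G)$ if and only if $G[S\triangle S']$ is connected.*

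Given affine functions $s_1,\dots,s_r$ on $\mathbb R^V$, put
$$F_t=\{x\in \mathrm{STAB}(G): s_j(x)=0 \text{ for all } j>t\},\qquad t=0,\dots,r.$$
The sequence is a *ladder* if, for each $t\ge1$, the function $s_t$ is nonnegative on $F_t$ and positive at some stable set $R_t\in F_t$. We call $R_t$ a *witness* for $s_t$. As in [6], validity is required only on the current face. In a ladder, $F_{t-1}$ is a proper face of $F_t$, so $\dim F_0\le n-r$.

For an integer $q\ge1$, a *$q$-ladder* is a ladder whose members have one of the forms

- $x_v$, for a vertex $v$;
- $1-x_Q$, for a clique $Q$, not necessarily maximal;
- $p-x_C$, for a hole (induced cycle) $C$ of length $2p+1$, where $2\le p\le q$.

These functions are nonnegative on all of $\mathrm{STAB}(G)$. To check that a sequence of them is a ladder, it suffices to find, for each member, a stable set at which that member is positive and all later members vanish.

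## 3 The procedure

Let $F$ be a face of $\mathrm{STAB}(G)$ and let $S\in F$ be a stable set. An *exchange* of $(F,S)$ is a nonempty set $A\subseteq V$ such that $G[A]$ is connected and $S\triangle A$ is a stable set in $F$. Its *vector* is $d_A=(S\triangle A)-S\in\{0,\pm1\}^V$.

The *exchange graph* $H$ has the exchanges as vertices. Two exchanges are adjacent if they intersect or are joined by an edge of $G$. Define
$$\varphi(y)=S+\sum_A y_Ad_A .$$
The following decomposition into edge directions is in the spirit of Balas and Padberg [1].

**Lemma 3.1** *The map $\varphi$ is a bijection from the stable sets of $H$ to the stable sets in $F$. In particular, $\varphi(\mathrm{STAB}(H))=F$.*

**Proof.** Let $g$ be an affine function that is nonnegative on $\mathrm{STAB}(G)$ and vanishes there exactly on $F$.

Let $\mathcal A$ be stable in $H$. Its members are disjoint, so $\varphi(\mathcal A)$ is the set $S'=S\triangle\bigcup\mathcal A$. No edge of $G$ meets two members of $\mathcal A$. Hence, on the ends of any edge, $S'$ agrees with $S$ or with some $S\triangle A$, and $S'$ is stable. Also $g(S')=\sum_{A\in\mathcal A}g(S\triangle A)=0$, so $S'\in F$.

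Conversely, let $S'\in F$ be stable and let $\mathcal A$ be the set of components of $G[S\triangle S']$. For $A\in\mathcal A$, an edge inside $S\triangle A$ would join a vertex of $S'\cap A$ to a vertex of $S\setminus A$. The latter vertex would lie in $S\setminus S'$, and hence in $A$, a contradiction. So $S\triangle A$ is stable. Since $0=g(S')=\sum_{A\in\mathcal A}g(S\triangle A)$, each $S\triangle A$ lies in $F$. Thus $\mathcal A$ is stable in $H$ and $\varphi(\mathcal A)=S'$. The members of any stable preimage of $S'$ are the components of $G[S\triangle S']$, so the preimage is unique. □

**Lemma 3.2** *A nonempty face $F$ is affinely isomorphic to a stable set polytope if and only if the exchange vectors of $(F,S)$ are linearly independent for some stable set $S\in F$. In that case $\varphi$ is an affine isomorphism from $\mathrm{STAB}(H)$ to $F$.*

**Proof.** If the vectors are independent, then $\varphi$ is injective and Lemma 3.1 applies. Conversely, let $\psi$ be an affine isomorphism from a stable set polytope to $F$, and put $S=\psi(0)$. The edges of a stable set polytope at the origin have independent directions, so the same holds for the edges of $F$ at $S$. By Theorem 2.2, these directions are the vectors $d_A$. □

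**Theorem 3.3** *Let $s_1,\dots,s_r$ be a ladder of $G$ and let $S\in F_0$ be a stable set. Suppose that $(F_0,S)$ has exactly $n-r$ exchanges and that their vectors are linearly independent. Let $\pi y\le\pi^*$ define a facet of $\mathrm{STAB}(H)$, where $H$ is the exchange graph.*

*Choose an affine function $f_0$ with $f_0(S)=0$ and $f_0(S\triangle A)=\pi_A$ for every exchange $A$. For $t=1,\dots,r$, put*
$$\alpha_t=\max\left\{\frac{f_{t-1}(x)-\pi^*}{s_t(x)}: x\in F_t\cap\{0,1\}^V,\ s_t(x)>0\right\},\qquad f_t=f_{t-1}-\alpha_ts_t .$$
*Then $f_r(x)\le\pi^*$ defines a facet of $\mathrm{STAB}(G)$.*

*Moreover, every face of positive dimension that is affinely isomorphic to a stable set polytope occurs as $F_0$ for some ladder and some $S$ satisfying these hypotheses.*

**Proof.** By Lemma 3.2, $\dim F_0=n-r$. Since $f_0(\varphi(y))=\pi y$, the inequality $f_0\le\pi^*$ defines a facet of $F_0$. The dimensions of $F_0,\dots,F_r$ increase strictly from $n-r$ to $n$, so each $F_{t-1}$ is a facet of $F_t$. By Theorem 2.1 and induction, $f_t\le\pi^*$ defines a facet of $F_t$.

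For the last statement, take a maximal chain of faces from the given face to $\mathrm{STAB}(G)$, and let $s_t\ge0$ define $F_{t-1}$ in $F_t$. Choose $S$ by Lemma 3.2. The number of exchanges is then $\dim F_0=n-r$. □

The hypotheses can often be checked inside a small subgraph. The procedure then becomes a replacement operation, in which the replaced graph need not be a clique.

**Corollary 3.4** *Let $W\subseteq V$. Suppose that a ladder of $G[W]$ and a stable set $S\subseteq W$ satisfy the hypotheses of Theorem 3.3 in $G[W]$, with exchange graph $K$. If $S$ has no neighbor outside $W$, then they also satisfy the hypotheses in $G$. The graph $H$ is obtained from $G-W$ and $K$ by joining $v\notin W$ to an exchange $A$ whenever $v$ has a neighbor in $A$.*

**Proof.** The ladder remains a ladder in $G$. Every edge inside an exchange has an end in $S$, so an exchange containing a vertex $v\notin W$ equals $\{v\}$. Each such singleton is an exchange. This adds $n-|W|$ unit vectors to the exchange vectors of $G[W]$. □

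**Example 3.5** We recover Theorem 3.4 of [11]. There, $W$ is covered by $k$-cliques $Q_1,\dots,Q_r$ such that every tail $Q_t,\dots,Q_r$ is a *strong hypertree*. This means that the tail can be grown from one clique by repeatedly adding a clique made of a new vertex and $k-1$ vertices of an existing clique. In particular, $r=|W|-k+1$. Further, $G[W]$ is $k$-partite with classes $V_1,\dots,V_k$, and $V_k$ has no neighbor outside $W$.

Take $s_t=1-x_{Q_t}$ and $S=V_k$. Each $Q_t$ has a vertex $v$ that lies in no later clique, and the class of $v$ with $v$ removed is a witness.

If two of the cliques share $k-1$ vertices, their remaining vertices belong to the same class and have equal values on $F_0$. By induction, the points of $F_0$ are constant on each class. So, in $G[W]$, the stable sets in $F_0$ are $V_1,\dots,V_k$. By Lemma 3.1, the exchanges are the sets $V_i\cup V_k$ with $i<k$, and $K$ is a $(k-1)$-clique.

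Thus $H$ is the graph $G_T$ of [11], obtained by deleting $V_k$ and contracting each other class $V_i$ to a vertex $v_i\in V_i$. Taking $f_0=\sum_{v\notin W}\pi_vx_v+\sum_{i<k}\pi_{v_i}x_{v_i}$ gives the coefficients stated there.

**Example 3.6** The ladder with the single member $x_v$, with $S=\emptyset$, gives $H=G-v$. This is the vertex lifting of [8,9].

For an operation outside the scope of Example 3.5, let $W$ be a hole of length $2p+1\ge5$ that has a maximum stable set $S$ with no neighbor outside $W$. Take the single function $p-x_W$. In $G[W]$, the face $F_0$ is a simplex of dimension $2p$, and $K$ is a $2p$-clique. Corollary 3.4 therefore replaces a $2p$-clique with an odd hole, computing one coefficient.

## 4 The facets generated

Let $wx\le b$ define a facet of $\mathrm{STAB}(G)$. Its *roots* are the stable sets that satisfy it with equality. For a stable set $S$ that is not a root, let $\Lambda(S)$ be the lattice generated by the differences between members of $\{S\}\cup\{\text{roots}\}$. This lattice has finite index in $\mathbb Z^V$.

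The facet is *$q$-smooth* if, for some such $S$, the index has no prime factor greater than $q$. In particular, it is $1$-smooth if some $\Lambda(S)$ equals $\mathbb Z^V$.

The facet is *$q$-derivable* if there is a graph $G'$, containing $G$ as an induced subgraph, in which Theorem 3.3 returns a positive multiple of $wx\le b$ when applied with a $q$-ladder, $H=K_1$ and the inequality $y\le1$. The vertices outside $V$ must therefore receive coefficient zero.

We shall prove that these two properties are equivalent. The first lemma gives the obstruction.

**Lemma 4.1** *In Theorem 3.3, suppose that*

1. *each $s_t$ has integer coefficients and is at most $q$ on $F_t$;*
2. *every integer vector parallel to $F_0$ is an integer combination of the vectors $d_A$;*
3. *the facet $\pi y\le\pi^*$ is $q$-smooth.*

*Then the resulting facet is $q$-smooth. Deleting vertices with coefficient zero from a $q$-smooth facet also gives a $q$-smooth facet.*

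**Proof.** Let $L_t$ be the lattice of integer vectors parallel to $F_t$. Note that $f_r=f_t$ on $F_t$. By (2) and (3), there is a non-root $S^*\in F_0$ with the following property: the differences between $S^*$ and the roots in $F_0$ generate a lattice $M_0\subseteq L_0$ whose index has no prime factor above $q$.

Fix a root $R\in F_0$, and let $X_t$ attain the maximum that defines $\alpha_t$. Then $X_t$ is a root. Put $M_t=M_{t-1}+\mathbb Z(X_t-R)$. The linear part $\sigma$ of $s_t$ maps $L_t$ into $\mathbb Z$ with kernel $L_{t-1}$, and it maps $X_t-R$ to some $p\in\{1,\dots,q\}$. Hence
$$[L_t:M_t]=[L_{t-1}:M_{t-1}]\cdot[\sigma(L_t):p\mathbb Z],$$
and the last factor divides $p$. Since $M_r\subseteq\Lambda(S^*)\subseteq L_r=\mathbb Z^V$, the first claim follows.

Deleting coordinates with coefficient zero maps roots to roots and non-roots to non-roots. It also maps the integer lattice onto the integer lattice. So the new index is finite and divides the old one, which proves the second claim. □

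When $G$ is an induced subgraph of $G'$, we call a stable set of $G'$ a root if its intersection with $V$ is a root.

**Lemma 4.2** *Let $G'$ have $n'$ vertices and contain $G$ as an induced subgraph. Suppose that $G'$ has a $q$-ladder with $n'-1$ members whose witnesses are roots, and that $F_0$ contains a root $P_0$ and a stable non-root $P_1$. Then $wx\le b$ is $q$-derivable in $G'$.*

**Proof.** Since $\dim F_0\le1$, the face $F_0$ is the segment $[P_0,P_1]$. By Lemma 3.1, the exchange graph of $(F_0,P_1)$ is $K_1$. Apply Theorem 3.3 to $y\le1$, and put
$$g(x)=1+\frac{wx-b}{b-wP_1}.$$
Then $g\le1$ is valid for $\mathrm{STAB}(G')$, and $f_0=g$ on $F_0$.

Suppose that $f_{t-1}=g$ on $F_{t-1}$. As $F_{t-1}$ is a facet of $F_t$, there is a constant $\beta$ with $f_{t-1}=g+\beta s_t$ on $F_t$. Wherever $s_t>0$ on $F_t$, we have
$$\frac{f_{t-1}-1}{s_t}=\beta+\frac{g-1}{s_t}\le\beta ,$$
with equality at the witness. So $\alpha_t=\beta$, and $f_t=g$ on $F_t$. By induction, the output is $g\le1$. □

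Next we turn smoothness into a short computation with small numbers. The use of binary expansions to keep numbers small is standard; see, for example, [7].

**Lemma 4.3** *If $wx\le b$ is $q$-smooth, there are a stable non-root $S_1$, roots $S_0,S_2,\dots,S_N$ and vectors $a_1,\dots,a_M\in\mathbb Z^V$ such that*

1. *$a_i=S_i-S_0$ for $1\le i\le N$;*
2. *for each $i>N$ there are $p_i\in\{1,\dots,q\}$ and $J_i\subseteq\{1,\dots,i-1\}$ with $p_ia_i+\sum_{j\in J_i}a_j=0$;*
3. *for each $v\in V$, some $a_i$ equals $-e_v$;*
4. *$M$ and all $\|a_i\|_\infty$ are bounded by a fixed polynomial in $n$ and $q$.*

**Proof.** Choose $S_1$ as in the definition of smoothness, and choose affinely independent roots $S_0,S_2,\dots,S_n$. The vectors $a_1,\dots,a_n$ generate a lattice of index $\Delta\le n^{n/2}$, by Hadamard's inequality. Append further differences $S_i-S_0$, each enlarging the lattice, until it equals $\Lambda(S_1)$. This defines $N$.

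We now keep enlarging the lattice $\Lambda$ generated by the sequence. Each enlargement at least halves the index. We can therefore maintain a generating list $h_1,\dots,h_\kappa$ of terms of the sequence, beginning with $a_1,\dots,a_n$, with $\kappa\le n+\log_2\Delta$. We also maintain $\|h_j\|_\infty\le n$.

We claim that any $u\in\Lambda$ with $\|u\|_\infty\le qn$ can be appended by polynomially many steps with $p_i=1$, using only vectors of norm at most $(q+\kappa)n$. Such steps can form negatives, copies and sums of earlier terms.

Write $u=\sum_jc_jh_j$ with integer $c_j$. Since $\Delta\mathbb Z^V$ lies in the lattice generated by $a_1,\dots,a_n$, we may assume $0\le c_j<\Delta$ for $j>n$. By Cramer's rule, all $c_j$ then have polynomially many bits. Let
$$u_k=\sum_j[c_j/2^k]\,h_j,$$
where $[\cdot]$ rounds toward zero. Then $u_0=u$, and $u_k=0$ once $k$ exceeds the number of bits. Moreover,
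$$\|u_k\|_\infty\le\|u\|_\infty+\kappa n,\qquad u_k=2u_{k+1}+\sum_j\varepsilon_{kj}h_j\quad\text{with }\varepsilon_{kj}\in\{0,\pm1\}.$$
Computing the $u_k$ in decreasing order of $k$ proves the claim.

If $\Lambda\ne\mathbb Z^V$, then $\mathbb Z^V/\Lambda$ has an element of prime order $p$. We have $p\le q$ because $\Lambda\supseteq\Lambda(S_1)$. Represent this element by an integer vector $h$ in the parallelepiped spanned by $a_1,\dots,a_n$, so that $\|h\|_\infty\le n$. Append $-ph$ by the claim. Then append $h$ with $p_i=p$, and add $h$ to the generating list.

After at most $\log_2\Delta$ rounds, $\Lambda=\mathbb Z^V$. Finally, append each $-e_v$ by the claim. □

**Theorem 4.4** *Let $q\ge1$. A facet of $\mathrm{STAB}(G)$ is $q$-derivable if and only if it is $q$-smooth. In that case, the number of vertices of $G'$ can be bounded by a fixed polynomial in $n$ and $q$.*

**Proof.** The facet $y\le1$ of $\mathrm{STAB}(K_1)$ is $1$-smooth. A nonzero $\{0,\pm1\}$-vector generates all integer vectors on its line. So Lemma 4.1 shows that every $q$-derivable facet is $q$-smooth.

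For the converse, we verify the hypotheses of Lemma 4.2. If some vertex $v$ lies in every root, the facet is $x_v\le1$ and $v$ is isolated. Then take $G'=G$, the functions $x_u$ for $u\neq v$ with witnesses $\{u,v\}$, and $P_0=\{v\}$, $P_1=\emptyset$.

Assume from now on that every vertex is missed by some root. Take the data of Lemma 4.3, and put $p_i=1$ for $i\le N$. We build $G'$ from $G$ by adding registers, complements and grids.

*Registers.* For $i=1,\dots,M$, add a new component $C_i$ and define a function $\mu_i$ as follows.

- If $p_i=1$, then $C_i$ is a single vertex and $\mu_i=x_{C_i}$.
- If $p_i\ge2$, then $C_i$ is a hole of length $2p_i+1$ and $\mu_i=p_i-x_{C_i}$. We fix a maximum stable set $T_i$ of this hole.

Let $U$ be the vertex set obtained so far. Given a stable set $X$ of $G$ and an integer vector $\nu$ with $0\le\nu_i\le p_i$, let $\langle X,\nu\rangle\subseteq U$ be a stable set that meets $V$ in $X$, satisfies $\mu_i=\nu_i$ for all $i$, and meets each hole $C_i$ in a subset of $T_i$. Put $B=\langle S_0,0\rangle$. For $v\in V$, define
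$$\ell_v(x)=x_v-(S_0)_v-\sum_{i=1}^M(a_i)_v\,\mu_i(x).$$
All the functions $\ell_v$ vanish at $B$.

*Complements.* For each $u\in B$, add a vertex $\bar u$ adjacent to $u$. Call these new vertices and the vertices of $U\setminus B$ *literals*.

In $\ell_v$, substitute $1-x_{\bar u}$ for $x_u$ for every $u\in B$. The result has no constant term, because $\ell_v(B)=0$. It is therefore the sum of the variables in one list of literals minus the sum of those in a second list, with repetitions allowed. Let $m\ge 2$ exceed the lengths of all these lists.

*Grids.* For each $v\in V$, add an $m\times m$ grid of new vertices, called *cells*. Write $x^v_{jk}$ for the variable of cell $(j,k)$. Assign the entries of the first list of $\ell_v$ to distinct rows and those of the second list to distinct columns, leaving column $m$ without a literal.

Make each row, together with its literal if it has one, into a clique. Do the same for each column. Let $\rho^v_j$ and $\gamma^v_k$ be the functions $1-x_Q$ for the cliques of row $j$ and column $k$.

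This completes $G'$. No edge has been added inside $U$, so $G$ and the holes $C_i$ are induced subgraphs. The number of vertices is
$$n'=n+M+\sum_{p_i\ge2}2p_i+|B|+nm^2 ,$$
which is polynomially bounded in $n$ and $q$.

*Extending stable sets.* Let $X\subseteq U$ be stable, with $\ell_v(X)\in\{0,1\}$ for all $v$. We extend it to a stable set $\widehat X$ of $G'$. First add $\bar u$ for every $u\in B\setminus X$. Call a row or column *blocked* if its literal is now in the set. In the grid of $v$, the number of blocked rows minus the number of blocked columns is $\ell_v(X)$.

- If $\ell_v(X)=0$, add cells that match the unblocked rows with the unblocked columns. Then all $\rho^v_j$ and $\gamma^v_k$ vanish.
- If $\ell_v(X)=1$, add cells that match the unblocked rows with the unblocked columns other than $m$. Then $\gamma^v_m=1$ and all the other row and column functions of this grid vanish.

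Put $P_0=\widehat B$ and $P_1=\widehat{\langle S_1,e_1\rangle}$. All $\ell_v$ vanish at both sets. The set $P_0$ blocks nothing, and we choose its cells to be the diagonals. In each grid, $P_1$ blocks equally many rows and columns. We number these rows and columns first, and let $P_1$ use the remaining diagonal cells. The set $P_0$ is a root and $P_1$ is not.

*The ladder.* We list the functions in increasing order of index, each with its witness. Where no order is specified, any order will do.

**(a)** For each grid, take first the functions $x^v_{jm}$ with $j<m$. The witness is $P_0$ with the diagonal of this grid replaced by the cells of the transposition $(j\ m)$.

Then take the functions $x^v_{jk}$ with $j,k<m$ and $j\ne k$. The witness uses instead the cycle $j\to k\to m\to j$. Its off-diagonal cells are $(j,k)$, the earlier cell $(k,m)$, and the cell $(m,j)$, which is not listed.

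**(b)** For each hole $C_i$, take $1-x_Q$ for each of the $2p_i$ edges $Q$ of $C_i$ that meet $T_i$. The witness is $\widehat X$, where $X$ is $B$ with $T_i$ replaced by the maximum stable set of $C_i$ that misses $Q$. This set meets every other edge of $C_i$. All $\mu_j$, and hence all $\ell_v$, vanish at $X$.

**(c)** Take $\mu_2,\dots,\mu_M$, in this order. The witness for $\mu_i$ is $\widehat X$, where
$$X=\langle S_i,e_i\rangle\ \text{ if } i\le N,\qquad X=\Big\langle S_0,\ p_ie_i+\sum_{j\in J_i}e_j\Big\rangle\ \text{ if } i>N.$$
By Lemma 4.3, all $\ell_v$ vanish at $X$, and so does $\mu_j$ for every $j>i$.

**(d)** For each $v\in V$, take first $\gamma^v_m$. Its witness is $\widehat X$ with $X=\langle S_0,e_i\rangle$, where $a_i=-e_v$. Here $\ell_v(X)=1$ and $\ell_u(X)=0$ for $u\ne v$.

Next take $\rho^v_1,\dots,\rho^v_m$. For the witness of $\rho^v_j$, start from $P_0$, replace the diagonal of this grid with a permutation containing the cell $(j,m)$, and remove that cell. The only positive row and column functions are $\rho^v_j$ and $\gamma^v_m$.

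Finally take $\gamma^v_1,\dots,\gamma^v_{m-1}$. The witness of $\gamma^v_k$ is $P_0$ without the cell $(k,k)$ of this grid. The only positive row and column functions are $\rho^v_k$ and $\gamma^v_k$.

**(e)** For each $u\in B$, take $1-x_u-x_{\bar u}$. The witness consists of a root $X\subseteq V$ with $u\notin X$, together with the vertices $\bar z$ for all $z\in B\setminus(X\cup\{u\})$.

In each of the five groups, a witness is positive on its own function and vanishes on the later functions of that group. It also vanishes on all later groups, for the following reasons.

- The witnesses in (a) contain every $T_i$, so they vanish on (b).
- The witnesses in (a) and (b) have all $\mu_i=0$, so they vanish on (c).
- The witnesses in (a)–(c) meet every row clique and column clique, so they vanish on (d).
- The witnesses in (a)–(d) contain exactly one of $u,\bar u$ for each $u\in B$, so they vanish on (e).

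We therefore have a $q$-ladder. Every witness meets $V$ in a root, and all the listed functions vanish at $P_0$ and $P_1$. The number of functions is
$$n(m-1)^2+\sum_{p_i\ge2}2p_i+(M-1)+2mn+|B|=n'-1 .$$
Lemma 4.2 completes the proof. □

**Corollary 4.5** *Every facet of $\mathrm{STAB}(G)$ is $q$-derivable for some $q\le n^{n/2}$. If $q$ is the least value for which it is $q$-derivable, then the smallest graph $G'$ in which it can be derived, with holes of any length, has at least $\max\{n,q\}$ and at most $(nq)^{O(1)}$ vertices.*

**Proof.** As in Lemma 4.3, every $\Lambda(S)$ has index at most $n^{n/2}$. Theorem 4.4 then gives the first claim and the upper bound. If the least value $q$ is at least $2$, every derivation uses a hole of length at least $2q+1$. This gives the lower bound. □

**Corollary 4.6** *Every facet obtained from $y\le1$ on $K_1$ by any sequence of applications of [11, Theorem 3.4], vertex liftings, and deletions of vertices with coefficient zero is $1$-smooth.*

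**Proof.** In Example 3.5 and in vertex lifting, the ladder is a $1$-ladder. Each exchange vector has a coordinate in which it equals $1$ and all other exchange vectors equal $0$. So condition (2) of Lemma 4.1 holds, and that lemma applies to every step with $q=1$. □

**Example 4.7** Let $p$ be a prime. Let $G$ consist of two holes $C,C'$ of length $2p+1$ and all edges between them. Consider the inequality $x_V\le p$, which is facet-defining by Chvátal's results on substitution [5]. Its roots are the maximum stable sets of the two holes.

For each edge $uv$ of either hole, two roots differ by $e_u-e_v$. These differences generate the kernel of the map $x\mapsto(x_C,x_{C'})$ from $\mathbb Z^V$ onto $\mathbb Z^2$. The differences of all roots map onto $\mathbb Z(p,-p)$. A $2\times2$ determinant now gives, for every stable non-root $S$,
$$[\mathbb Z^V:\Lambda(S)]=p\,(p-|S|).$$
This index is always divisible by $p$, and it equals $p$ when $|S|=p-1$.

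By Theorem 4.4, the facet is $q$-derivable if and only if $q\ge p$. Hence no fixed bound on the length of the holes suffices for all graphs. For $p=2$ we obtain a facet of a ten-vertex graph that the operations of Corollary 4.6 never produce, although Theorem 3.3 produces it with auxiliary vertices and holes of length five.

## References

[1] Balas, E. and M. Padberg, *On the set-covering problem: II. An algorithm for set partitioning*, Operations Research **23** (1975), pp. 74–90.

[2] Balas, E. and E. Zemel, *Lifting and complementing yields all the facets of positive zero–one programming polytopes*, in: R. Cottle, M. Kelmanson and B. Korte, editors, Mathematical Programming, Elsevier, Amsterdam, 1984, pp. 13–24.

[3] Barahona, F. and A. Mahjoub, *Compositions of graphs and polyhedra II: stable sets*, SIAM Journal on Discrete Mathematics **7** (1994), pp. 359–371.

[4] Cánovas, L., M. Landete and A. Marín, *Facet obtaining procedures for set packing problems*, SIAM Journal on Discrete Mathematics **16** (2003), pp. 127–155.

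[5] Chvátal, V., *On certain polytopes associated with graphs*, Journal of Combinatorial Theory, Series B **18** (1975), pp. 138–154.

[6] Corrêa, R., D. Delle Donne, I. Koch and J. Marenco, *General cut-generating procedures for the stable set polytope*, Discrete Applied Mathematics **245** (2018), pp. 28–41; arXiv:1512.08757.

[7] De Loera, J. and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM Journal on Optimization **17** (2006), pp. 806–821.

[8] Nemhauser, G. and L. Trotter, *Properties of vertex packing and independence system polyhedra*, Mathematical Programming **6** (1974), pp. 48–61.

[9] Padberg, M., *On the facial structure of set packing polyhedra*, Mathematical Programming **5** (1973), pp. 199–215.

[10] Wolsey, L., *Further facet generating procedures for vertex packing polytopes*, Mathematical Programming **11** (1976), pp. 158–163.

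[11] Xavier, Á. S. and M. Campêlo, *A new facet generating procedure for the stable set polytope*, Electronic Notes in Discrete Mathematics **37** (2011), pp. 183–188.
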